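\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\im}{Im}

\title{Quantum estimation of a distribution and its means\\ with a fixed number of calls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The code of a Monte Carlo sampler can be run forwards or backwards on a quantum computer. We ask how many calls are needed to learn its output distribution when the number of calls is fixed in advance and the code may leave arbitrary garbage. For $d\ge2$ outcomes, small Hellinger error $\theta$, and failure probability $\delta\le 1/3$, the answer is $\Theta((d+\ln(1/\delta))/\theta)$. If $\theta\to0$ and $d=o(\ln(1/\delta))$, it is $(1+o(1))\ln(1/\delta)/(2\theta)$, the same as for a single coin. For fixed $d$ and $\delta$ and probabilities bounded away from zero, we also find the exact leading constant. The method extends to heavy tails. In any fixed dimension, a mean with known covariance bound $\sigma^2I$ takes $(1+o(1))\sigma\epsilon^{-1}\ln(1/\delta)$ calls to estimate within $\epsilon$, as $\epsilon/\sigma$ and $\delta$ tend to zero. The corresponding result holds for relative error with bounded relative standard deviation. The constants count a choice between the code and its inverse, made in superposition, as one call. Other operations are not counted.
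\end{abstract}

\section{Introduction}

Let $X$ be a random variable whose mean $\mu>0$ is the answer to a counting or integration problem, and whose standard deviation is at most $c\mu$ for a known $c$.

\begin{definition}
An estimate $\hat\mu$ is an \emph{$(\epsilon,\delta)$-randomized approximation scheme}, or $(\epsilon,\delta)$-ras, if $\PP(|\hat\mu-\mu|>\epsilon\mu)\le\delta$.
\end{definition}

Write $L=\ln(1/\delta)$ throughout. Building on Catoni~\cite{catoni}, Huber~\cite{huber1,huber2} showed that, to leading order, $2c^2\epsilon^{-2}L$ independent draws are necessary and sufficient for an $(\epsilon,\delta)$-ras. For additive error, Lee and Valiant~\cite{lv} obtained the sharp constant without knowing the variance, and van Parys and Zwart~\cite{vpz} found the exact error exponent.

In these applications the user has the code that generates $X$, and so can run it on a quantum computer. We use the following model.

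\begin{definition}
A \emph{sampler} for $p=(p_1,\ldots,p_d)$ is an unknown unitary $U$ on a finite dimensional space $\mathcal H$, together with known, mutually orthogonal projections $\Pi_1,\ldots,\Pi_d$, such that $\psi=U\ket0$ satisfies $\|\Pi_i\psi\|^2=p_i$. A \emph{call} applies $U$, $U^*$, or the identity, according to the state of a control register. An algorithm \emph{uses $n$ calls} if it makes at most $n$ calls on every run. Operations that do not involve $U$ are free.
\end{definition}

The direction of $\Pi_i\psi$ is unknown. It represents the garbage, such as the random bits and scratch work of a classical program. This is the model of~\cite{montanaro,ko}, with a convention for counting that matters only for constants. If $U$ and $U^*$ must be requested separately, our lower bounds stand and our upper bounds at most double. When the expensive part of $U$ is a gate $\ket{x,y}\mapsto\ket{x,y\oplus f(x)}$, which is its own inverse, a call is one controlled use of that gate.

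Work on quantum mean estimation~\cite{bhmt,montanaro,hm} led to the following theorem of Kothari and O'Donnell~\cite[Theorem 1.1]{ko}. For $n\ge1$ and $\delta\le1/3$, $O(nL)$ calls give
\begin{equation}\label{eq:ko}
\PP\bigl(|\hat\mu-\mu|>\operatorname{sd}(X)/n\bigr)\le\delta .
\end{equation}
Vector means were treated in~\cite{chj}, up to logarithmic factors. For the whole distribution, van Apeldoorn~\cite{va} obtained total variation error $\theta$ with $d/\theta$ calls times logarithmic factors. A bound of the same form for Euclidean error in a $d$-dimensional pure state is given in~\cite{vacgn}. These methods raise the confidence by repeating and taking medians. This loses the leading constant, and it makes $L$ multiply the dimension.

Our main result removes both losses. Let $|\cdot|$ be the Euclidean norm and put $a=(\sqrt{p_1},\ldots,\sqrt{p_d})$, so that distance between such vectors is Hellinger distance. Let $n^*(d,\theta,\delta)$ be the least number of calls with which, for every sampler with $d$ outcomes, one can output $\hat a\in\R^d$ such that $\PP(|\hat a-a|>\theta)\le\delta$.

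\begin{theorem}\label{thm:main}
Let $d\ge2$, $0<\theta\le1$, and $0<\delta\le1/3$. Then, with an absolute implied constant,
\begin{equation}\label{eq:main}
n^*(d,\theta,\delta)\le\frac{1+O(\sqrt\theta)}{\theta}
\left[\Bigl(\tfrac12\ln\tfrac{32}\delta\Bigr)^{2/3}+(4d+2)^{2/3}\right]^{3/2}.
\end{equation}
For $\theta$ below an absolute constant, $n^*=\Theta((d+L)/\theta)$. If $\theta\to0$ and $L/d\to\infty$, then
\[
n^*=(1+o(1))\frac{L}{2\theta}.
\]
\end{theorem}

Since $\sum_i|\hat a_i^2-p_i|\le3\theta$ when $|\hat a-a|\le\theta\le1$, the bound $O((d+L)/\theta)$ holds in total variation as well.

When no outcome is rare, the constant can be found at every confidence level. Let $s_D(\delta)$ be the least $s$ for which some unit vector of $L^2(\R^D)$ is supported in the ball of radius $s$ and has Fourier transform with squared mass at most $\delta$ outside the unit ball.

\begin{theorem}\label{thm:interior}
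Fix $d\ge2$, $\delta\in(0,1)$, and $p_0\in(0,1/d)$. Under the promise that every $p_i\ge p_0$, the least number of calls for this problem is $(1+o(1))s_{d-1}(\delta)/\theta$ as $\theta\to0$.
\end{theorem}

For a mean, the number of outcomes can be eliminated. A sampler for $X$ is one whose outcomes are labeled by the values of $X$.

\begin{theorem}\label{thm:mean}
Fix $k\ge1$. Consider all samplers for random vectors $X\in\R^k$ with $\operatorname{Cov}(X)\preceq\sigma^2I$, where $\sigma$ is known. The least number of calls that guarantees $\PP(|\hat\mu-\E X|>\epsilon)\le\delta$ is
\[
(1+o(1))\,\sigma\epsilon^{-1}L
\]
as $\epsilon/\sigma\to0$ and $\delta\to0$, at arbitrary relative rates.
\end{theorem}

We can now return to relative error.

\begin{theorem}\label{thm:ras}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\delta\le1/3$. For a sampler with $d$ outcomes, one run of $O((1+c/\epsilon)(d+L))$ calls gives an estimate of the mean of every real function of the outcome. With probability at least $1-\delta$, the relative error is at most $\epsilon$ simultaneously for all functions with positive mean and relative standard deviation at most $c$. If $\epsilon/c\to0$ and $L/d\to\infty$, then $(1+o(1))c\epsilon^{-1}L$ calls suffice.
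\item[(b)] For one nonnegative $X$ with relative standard deviation at most $c$ and any number of outcomes, the least number of calls for an $(\epsilon,\delta)$-ras is $(1+o(1))c\epsilon^{-1}L$ as $\epsilon/\min(1,c)\to0$ and $\delta\to0$.
\end{enumerate}
\end{theorem}

The difficulty lies in outcomes with probability of order $\theta^2$. They affect the error to leading order, but a pilot run of negligible cost misses them with probability far above $\delta$. With a fixed number of calls there is no time to start again.

Our algorithm does not need to know which of these outcomes are present. It keeps the samples of each outcome, garbage included, on a stack, and uses calls to push and pop them in superposition. An empty stack cannot be popped, which appears to spoil the Fourier analysis. However, a stack behaves exactly like the zonal spherical harmonics on the sphere in $\R^4$. This turns the problem into the estimation of a frequency in $\R^{4d}$, and at high confidence the extra dimensions cost nothing to leading order.

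Section~\ref{sec:windows} constructs the windows used to estimate frequencies, and Section~\ref{sec:stacks} develops the stacks. Sections~\ref{sec:dist} and~\ref{sec:means} prove the upper bounds, and Section~\ref{sec:lower} proves the lower bounds.

\section{Windows}\label{sec:windows}

Let $\hat f(\xi)=(2\pi)^{-D/2}\int f(t)e^{-\ii t\cdot\xi}\,dt$. Call a unit vector $f\in L^2(\R^D)$ an \emph{$(s,\delta)$-window} if it is supported in $|t|\le s$ and $\int_{|\xi|>1}|\hat f|^2\le\delta$.

Let $\lambda_D(s)$ be the maximum of $\int_{|\xi|\le1}|\hat f|^2$ over unit vectors supported in $|t|\le s$. This is the top eigenvalue in Slepian's concentration problem~\cite{slepian}. It increases continuously and strictly from $0$ to $1$, and $\lambda_D(s_D(\delta))=1-\delta$. Fuchs~\cite{fuchs} proved that $1-\lambda_1(s)\sim4\sqrt{\pi s}\,e^{-2s}$, so
\begin{equation}\label{eq:fuchs}
s_1(\delta)=(1/2+o(1))L\qquad(\delta\to0).
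\end{equation}
Such windows are well known in quantum phase estimation~\cite{ih,ptss}. We need a bound that is uniform in $D$, and a variant of the Kaiser window provides one.

\begin{lemma}\label{lem:window}
Let $\ell=\frac12\ln(8/\delta)$. There is a radial $(s,\delta)$-window on $\R^D$ with $s=[\ell^{2/3}+(D+2)^{2/3}]^{3/2}$.
\end{lemma}

\begin{proof}
Set $\kappa=((D+2)/s)^{1/3}$, $s'=\ell/\sqrt{1-\kappa^2}$, and $s''=(D+2)/\kappa$. Then $s'+s''=s$. Let $b$ be the unit vector proportional to $(1-|t|/s'')_+$. In polar coordinates,
\[
\int|\xi|^2|\hat b|^2=\int|\nabla b|^2=\frac{(D+1)(D+2)}{2(s'')^2}\le\frac{\kappa^2}2 .
\]
So at least half the mass of $|\hat b|^2$ lies in $|\xi|\le\kappa$. Define
\[
F(\xi)=\cos\bigl(s'\sqrt{\xi\cdot\xi-1}\bigr)\,\hat b(\xi).
\]
Every complex vector $\zeta$ satisfies $|\im\sqrt{\zeta\cdot\zeta}|\le|\im\zeta|$. Taking $\zeta=(\xi,\ii)$ shows that the first factor, which is entire, is bounded by $e^{s'(1+|\im\xi|)}$. By the Paley--Wiener--Schwartz theorem, $F$ is the transform of a radial function supported in $|t|\le s$.

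For real $|\xi|>1$ we have $|F|\le|\hat b|$, so $\int_{|\xi|>1}|F|^2\le1$. For $|\xi|\le\kappa$ we have $|F|\ge|\hat b|\cosh\ell$, so $\int|F|^2\ge e^{2\ell}/8=1/\delta$. Normalizing gives the window.
\end{proof}

\section{Stacks of samples}\label{sec:stacks}

For each outcome $i$, write $\Pi_i\psi=a_i\psi_i$, where $\psi_i$ is a unit vector in $\mathcal H_i=\Pi_i\mathcal H$. A \emph{stack} of capacity $M\le\infty$ is the space $\bigoplus_{n=0}^M\mathcal H_i^{\otimes n}$. The index $n$ is its \emph{height}. Call the states $\psi_i^{\otimes n}$ and their superpositions \emph{valid}. On valid states define
\[
J_i\,\psi_i^{\otimes n}=\tfrac12\bigl(\psi_i^{\otimes(n-1)}+\psi_i^{\otimes(n+1)}\bigr),
\]
where terms of height $-1$ or $M+1$ are zero. The algorithm does not know $\psi_i$, but it can move registers and measure heights. Storing quanta in this way is reminiscent of \AA berg's catalytic coherence~\cite{aberg} and Zhandry's compressed oracles~\cite{zhandry}.

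\subsection{Pushing and popping}

One call can act on all the stacks at once, with weights constrained only in Euclidean norm.

\begin{lemma}\label{lem:block}
Take one stack for each outcome in some set. There is a self-adjoint unitary $W$, costing one call, with the following property. For every real vector $u$ with $|u|\le1$, there is a known isometry $V_u$ such that $V_u^*WV_u=\sum_iu_ia_iJ_i$ on valid states.
\end{lemma}

\begin{proof}
Add a copy of $\mathcal H$ and a flag with values $0,1,2,3$. Let $P_i$ move the top register of stack $i$ into the copy of $\mathcal H$, and let it vanish if that stack is empty. Then $E_i=P_i^*P_i$ is a projection. Also $P_i^*P_j=0$ for $i\ne j$, because $\mathcal H_i\perp\mathcal H_j$. Hence
\[
V_u\phi=\frac1{\sqrt2}\Bigl[\ket0\otimes\ket0\phi+\ket1\otimes\sum_iu_iP_i\phi+\ket2\otimes\ket0\Bigl(I-\sum_iu_i^2E_i\Bigr)^{1/2}\phi\Bigr]
\]
is an isometry that does not depend on $U$. Set
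\[
W=\ket1\bra0\otimes U+\ket0\bra1\otimes U^*+\bigl(\ket3\bra2+\ket2\bra3\bigr)\otimes I .
\]
Then $V_u^*WV_u=(A+A^*)/2$, where $A\phi=\sum_iu_iP_i^*(\psi\otimes\phi)$. The $i$th term of $A$ pushes $u_ia_i\psi_i$ onto stack $i$ unless that stack is full. On valid states its adjoint pops the stack and multiplies by $u_ia_i$.
\end{proof}

Next we exponentiate this operator at the rate of one call per unit time. The method combines qubitization~\cite{lc}, the product decomposition of Haah~\cite{haah}, and the use of both directions of the walk by Berry, Motlagh, Pantaleoni, and Wiebe~\cite{bmpw}. We prove the form that we need.

\begin{lemma}\label{lem:sim}
Let $H=V^*WV$, with $V$ a known isometry and $W$ as above. For $\tau>0$ and $\gamma,\omega\in(0,1]$, at most
\[
(1+\gamma^2)\tau+\gamma^{-1}\ln\bigl(8/(\gamma\omega^2)\bigr)+3
\]
calls suffice to map every unit vector $\phi$ to within $\omega$ of $(\ket+e^{\ii\tau H}\phi+\ket-e^{-\ii\tau H}\phi)/\sqrt2$. Here $\ket\pm$ are known orthonormal states.
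\end{lemma}

\begin{proof}
Let $G=(2VV^*-I)W$, so that $\frac12(G+G^{-1})V=VH$. A controlled choice between $G$ and $G^{-1}$ costs one call, since only the position of the known reflection changes.

By Cauchy's estimate, the $j$th Laurent coefficient of $\exp(\ii\tau(z+z^{-1})/2)$ has modulus at most $e^{\tau\sinh\gamma-|j|\gamma}$. Let $N$ be the least odd integer that is at least $(1+\gamma^2)\tau+\gamma^{-1}\ln(8/(\gamma\omega^2))$. On $|z|=1$, truncation to $|j|\le N$ has error at most $(2/\gamma)e^{\tau\sinh\gamma-N\gamma}\le\omega^2/4$. Divide the truncation by $1+\omega^2/4$ and write the result as $C+\ii S$, with $C$ and $S$ real on the circle. Then $C^2+S^2\le1$ there, $C$ has only even powers, and $S$ has only odd powers.

Thus $z^{N+1}C$ and $z^NS$ are polynomials in $w=z^2$ of degree at most $N$. The Fej\'er--Riesz theorem supplies a third such polynomial, giving a vector $P(w)\in\mathbb C^3$ of norm one on the circle. If $P$ has positive degree, its leading and constant coefficients are orthogonal. Let $Q$ project onto the leading coefficient. Multiplying $P$ by $w^{-1}Q+I-Q$ then gives a unit norm polynomial of lower degree. Repeating, with $Q=0$ once the degree is zero, gives
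\[
z^{-N}P(z^2)=\prod_{j=1}^N\bigl(zQ_j+z^{-1}(I-Q_j)\bigr)\,v
\]
for projections $Q_j$ and a constant unit vector $v$.

Substitute $G$ for $z$ and apply this product to $V\phi$, using $N$ calls. With one more call, apply $G^{-1}$ to the first component. At $z=e^{\ii x}$ the resulting unit vector has first two components $C$ and $S$. Its inner product with $(\cos(\tau\cos x),\sin(\tau\cos x),0)$ is at least $1-\omega^2/2$. By the spectral theorem, the state is within $\omega$ of $(V\cos(\tau H)\phi,V\sin(\tau H)\phi,0)$. Undo $V$ and take $\ket\pm=(1,\mp\ii,0)/\sqrt2$.
\end{proof}

\subsection{Common outcomes}

For a stack of finite capacity $M\ge1$, the unit vector
\[
\chi_i=\sqrt{\frac2{M+2}}\sum_{n=0}^M\sin\Bigl(\frac{(n+1)\pi}{M+2}\Bigr)\psi_i^{\otimes n}
\]
satisfies $J_i\chi_i=\rho\chi_i$, where $\rho=\cos(\pi/(M+2))$.

\begin{lemma}\label{lem:prep}
Given $\zeta\in(0,1]$ and $\omega\in(0,1/2]$, there is a circuit using $O(M\zeta^{-1}\ln(M/\omega))$ calls that prepares $\chi_i$ to within $\omega$ whenever $a_i>\zeta$.
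\end{lemma}

\begin{proof}
Fixed point amplitude amplification~\cite[Theorem 27]{gslw} gives a unitary circuit with $O(\zeta^{-1}\ln(M/\omega))$ calls that maps $\ket0$ to within $\omega/M$ of $\psi_i$ whenever $a_i>\zeta$. Prepare the superposition of heights. For $j=1,\ldots,M$, apply this circuit to register $j$, controlled on the height being at least $j$.
\end{proof}

\subsection{Rare outcomes}

For a rare outcome this preparation is too expensive, so its stack starts empty. The next lemma treats both kinds of stack together. Its outline, imprinting a linear phase and then taking a Fourier transform, is that of Jordan's gradient algorithm~\cite{jordan}, also used in~\cite{chj,va,vacgn}.

\begin{lemma}\label{lem:engine}
Let $\cR$ and $\cC$ be disjoint sets of outcomes, and let $k\ge0$. Let $v_i\in\R^k$, $i\in\cC$, be known vectors with $\sum v_iv_i^T\preceq I$. Put
\[
q_0=\rho\sum_{i\in\cC}a_iv_i,\qquad q=\bigl(q_0,(a_i)_{i\in\cR}\bigr),\qquad D=k+4|\cR| .
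\]
Suppose there is an $(s,\delta)$-window $f$ on $\R^D$, radial if $\cR\neq\emptyset$, and that we are given a state within $\omega_0$ of $\bigotimes_{i\in\cC}\chi_i$. Then for $\theta\in(0,1]$ and $\omega\in(0,1/2]$,
\[
(1+\theta^{2/3})\,s/\theta+O\bigl(\theta^{-1/3}\ln(1/(\theta\omega))\bigr)
\]
calls give $\hat q$ with $\PP(|\hat q-q|>\theta)\le(\sqrt\delta+\omega+\omega_0)^2$.
\end{lemma}

\begin{proof}
Set $\tau=s/\theta$ and $g(t)=\theta^{D/2}f(\theta t)$. Write $t=(t_0,(t_i)_{i\in\cR})$ with $t_0\in\R^k$ and $t_i\in\R^4$, and put $r_i=|t_i|$. Use a pointer register whose state space consists of the functions in $L^2(\R^D)$ that depend only on $t_0$ and the $r_i$. Prepare it in the state $g$. Give each $i\in\cR$ an empty stack of infinite capacity.

Controlled on the pointer, take $u_i=r_i/\tau$ for $i\in\cR$ and $u_i=t_0\cdot v_i/\tau$ for $i\in\cC$. On the support of $g$ we have $|u|\le|t|/\tau\le1$. Apply Lemmas~\ref{lem:block} and~\ref{lem:sim} with $\gamma=\theta^{1/3}$, and measure the sign $\pm$. For now, suppose that all states are exact. The stacks in $\cC$ remain in their eigenstates. The other registers have been acted on by
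\begin{equation}\label{eq:evolve}
\exp\Bigl(\pm\ii\Bigl[t_0\cdot q_0+\sum_{i\in\cR}r_ia_iJ_i\Bigr]\Bigr).
\end{equation}

Fix a unit vector $\nu\in\R^4$, and let $Y_n$ be the Chebyshev polynomial of the second kind. The functions $x\mapsto Y_n(\nu\cdot x)$ are spherical harmonics of degree $n$ on the unit sphere of $\R^4$, orthonormal for the uniform probability measure. They satisfy
\[
Y_{-1}=0,\qquad Y_0=1,\qquad yY_n(y)=\tfrac12\bigl(Y_{n-1}(y)+Y_{n+1}(y)\bigr).
\]
This is the recurrence that defines $J_i$, including at height zero. For the analysis only, identify
\[
h(t_0,r)\otimes\bigotimes_{i\in\cR}\psi_i^{\otimes n_i}
\quad\text{with}\quad
h(t_0,r)\prod_{i\in\cR}Y_{n_i}(\nu\cdot t_i/r_i)\in L^2(\R^D).
\]
This identification is an isometry, and it turns $r_iJ_i$ into multiplication by $\nu\cdot t_i$. By~\eqref{eq:evolve}, the state corresponds to $g(t)e^{\pm\ii t\cdot z}$, where $z=(q_0,(a_i\nu)_{i\in\cR})$. Let $\xi$ have density $|\hat g(\xi\mp z)|^2$, the squared modulus of the transform of this function. Then $\PP(|\xi\mp z|>\theta)\le\delta$.

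We claim that the algorithm can sample $(\xi_0,(|\xi_i|)_{i\in\cR})$ without knowing the garbage. By the Bochner--Hecke formula~\cite[Chapter IV]{sw}, for each $n$ there is a unitary Hankel transform $\mathcal F_n$ on $L^2(r^3dr)$ with the following property. For every spherical harmonic $Y$ of degree $n$, the Fourier transform on $\R^4$ sends $h(|t|)Y(t/|t|)$ to $(\mathcal F_nh)(|\xi|)Y(\xi/|\xi|)$.

The algorithm measures the heights $n_i$. It applies $\mathcal F_{n_i}$ to $r_i$ and the Fourier transform to $t_0$, and then measures the pointer. The density of the result is the sum, over all heights, of the squared moduli of the transformed coefficients. Since the harmonics are orthonormal, this sum is also obtained by integrating $|\hat g(\xi\mp z)|^2$ over the directions of the $\xi_i$. This proves the claim.

Output $\hat q=(\pm\xi_0,(|\xi_i|)_{i\in\cR})$. As $\bigl||\xi_i|-a_i\bigr|\le|\xi_i\mp a_i\nu|$, we have $|\hat q-q|\le|\xi\mp z|$. Finally, the actual state before measurement is within $\omega+\omega_0$ of the exact one. This increases the square root of the failure probability by at most $\omega+\omega_0$.
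\end{proof}

The infinite dimensional registers are only a convenience. Each call adds at most one stored sample. Replacing the pointer by step functions on a fine grid changes the state by an arbitrarily small amount, uniformly in $U$.

\section{Estimating a distribution}\label{sec:dist}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
In Lemma~\ref{lem:engine}, let $\cR$ contain all outcomes and let $k=0$. Use the $(s,\delta/4)$-window of Lemma~\ref{lem:window} on $\R^{4d}$, with $\omega=\sqrt\delta/2$ and $\omega_0=0$. The failure probability is at most $\delta$. Since $s\ge L/2\ge1/2$, the number of calls is $(1+O(\sqrt\theta))s/\theta$. This is~\eqref{eq:main}, which implies the other two upper bounds.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:interior}]
Fix $M\ge1$ and $s>s_{d-1}(\delta)$. There is an $(s,\delta')$-window on $\R^{d-1}$ with $\delta'<\delta$. By~\eqref{eq:main} and normalization, $o(1/\theta)$ calls give a unit vector $b$ such that $|b-a|\le2\theta^{2/3}$ with probability at least $1-\theta$. By Lemma~\ref{lem:prep}, another $O(\ln(1/\theta))$ calls prepare all the $\chi_i$ with total error $\theta$.

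Let the $v_i$ be the rows of a matrix whose columns are an orthonormal basis of $b^\perp$. Apply Lemma~\ref{lem:engine} with all outcomes in $\cC$, accuracy $\rho^2\theta$, and $\omega=\theta$. Except with probability at most $\delta'+o(1)$, this determines the projection of $a$ on $b^\perp$ to within $\rho\theta$, and also $a\cdot b=1-O(\theta^{4/3})$. Output $b$ plus the estimated projection. Since $\rho<1$, the error is at most $\theta$ for small $\theta$. The cost is $(1+o(1))s/(\rho^2\theta)$. Now let $M\to\infty$ and $s\downarrow s_{d-1}(\delta)$.
\end{proof}

\section{Estimating means}\label{sec:means}

\subsection{All functions of the outcome}

For a function $f$ of the outcome and a nonnegative unit vector $b$, let $\mu_b$ and $\sigma_b$ be the mean and standard deviation of $f$ under the probabilities $b_i^2$. The following is a form of Nishiyama's inequality~\cite{nishiyama}.

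\begin{lemma}\label{lem:angle}
If the angle between $b$ and $b'$ is $\alpha<\pi/2$, then $|\mu_b-\mu_{b'}|\le(\sigma_b+\sigma_{b'})\tan\alpha$.
\end{lemma}

\begin{proof}
Let $F=\operatorname{diag}(f)$. The vector $(F-\mu_b)b$ is orthogonal to $b$ and has norm $\sigma_b$, so $|b'\cdot(F-\mu_b)b|\le\sigma_b\sin\alpha$. The same holds with $b$ and $b'$ exchanged. Now use
\[
(\mu_b-\mu_{b'})\cos\alpha=b\cdot(F-\mu_{b'})b'-b'\cdot(F-\mu_b)b.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ras}(a)]
Use~\eqref{eq:main} with $\theta=\sin(\frac12\arctan(\epsilon/c))$. Any two nonnegative unit vectors within $\theta$ of $\hat a$ make an angle of at most $\arctan(\epsilon/c)$. For each $f$, the intervals $[\mu_b-\sigma_b\epsilon/c,\ \mu_b+\sigma_b\epsilon/c]$ indexed by these vectors meet pairwise, by Lemma~\ref{lem:angle}. So they have a common point, which we output. When $|\hat a-a|\le\theta$, the error is at most $\sigma_a\epsilon/c$ for every $f$.
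\end{proof}

\subsection{Any number of outcomes}

Rounding $X$ and applying Theorem~\ref{thm:main} would require $L$ to grow faster than $\ln(\sigma/\epsilon)$. To avoid this, we linearize the contribution of all but the largest values.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:mean}]
Scale so that $\sigma=1$, and write $\mu=\E X$. Fix a small $\eta>0$. Implied constants in this proof depend only on $k$. We show that, for all $\theta$ and $\delta$ below a threshold depending on $k$ and $\eta$, error $2\theta(1+O(\eta))$ can be achieved with $(1+O(\eta))L/(2\theta)$ calls. This suffices, since $\eta$ is arbitrary.

\emph{Rounding.} The coordinatewise median of means of $O(\eta^{-2}L)$ ordinary draws gives $m$ with $|m-\mu|\le\eta$, except with probability $\delta/4$. Condition on such an $m$. Let $Y=X-m$ if $|X-m|\le1/(\eta\theta)$, and $Y=0$ otherwise. Let the \emph{level} $j\ge0$ be the least integer with $|Y|\le2^j$. Round the coordinates of $Y$, independently and without bias, to neighboring multiples of $\eta2^j$. Call the result $Z$.

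Truncation changes the mean by at most $\eta\theta\,\E|X-m|^2$. Rounding adds conditional covariance at most $\eta^24^{j-1}I$, and $4^j\le1+4|Y|^2$. Therefore
\begin{equation}\label{eq:round}
|m+\E Z-\mu|=O(\eta\theta),\qquad \E ZZ^T\preceq(1+O(\eta))I .
\end{equation}
Following $U$ by a known unitary gives a sampler whose outcomes are the pairs $i=(j,z_i)$ of a level and a value of $Z$. From now on $a_i$ refers to this sampler. Each level has $O(\eta^{-k})$ possible outcomes, and $|z_i|\le2^{j+1}$.

Put $x_i=2^j\theta$. Call $i$ \emph{inner} if $x_i\le\beta$, and let $\cR$ consist of the other outcomes. Summing a geometric series, we can choose $\beta\le1$, depending only on $k$ and $\eta$, so that
\begin{equation}\label{eq:sum}
\sum_{\rm inner}x_i^{1/8}\le\eta^2 .
\end{equation}
The levels in $\cR$ satisfy $\beta<2^j\theta\le2/\eta$. Hence $|\cR|$ is bounded independently of $\theta$ and $\delta$.

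\emph{The pilot run.} For inner $i$, set $\zeta_i=\theta x_i^{-1/4}\le1$. By~\eqref{eq:sum},
\begin{equation}\label{eq:zeta}
\sum_{\rm inner}|z_i|\zeta_i^2\le2\eta^2\theta,\qquad\sum_{\rm inner}|z_i|^2\zeta_i^2\le4\eta^2 .
\end{equation}
Estimate each inner $a_i$ to within $\zeta_i$, with failure probability $\delta x_i$, by applying~\eqref{eq:main} to $i$ and its complement. Let $b_i$ be this estimate if it exceeds $2\zeta_i$, and $0$ otherwise. Let $\cC$ be the set of inner $i$ with $b_i\ne0$. Except with probability $\eta^2\delta$, we have $|b_i-a_i|\le3\zeta_i$ for all inner $i$, and $a_i>\zeta_i$ on $\cC$. Assume this holds.

Take $M=\lceil\eta^{-1/2}\rceil$, so that $\rho=1-O(\eta)$. For $i\in\cC$, prepare $\chi_i$ to within $x_i\sqrt\delta$. The total error is $\omega_0\le\eta^2\sqrt\delta$. On every run, the pilot and the preparation together cost at most
\[
O\Bigl(\frac M\theta\sum_{\rm inner}x_i^{1/4}\ln\frac M{\delta x_i}\Bigr)=O(M^2\eta^2L/\theta)=O(\eta L/\theta).
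\]

\emph{The main run.} Set
\[
B=\eta I+\sum_{i\in\cC}b_i^2z_iz_i^T,\qquad v_i=b_iB^{-1/2}z_i ,
\]
so that $\sum v_iv_i^T\preceq I$. Apply Lemma~\ref{lem:engine} with the $(s,\delta/16)$-window of Lemma~\ref{lem:window} and $\omega=\sqrt\delta/4$. Since $D=k+4|\cR|$ is bounded, this costs at most $(1+\eta)L/(2\theta)$ calls for small $\theta$ and $\delta$. The total failure probability of the three stages is at most $\delta/4+\eta^2\delta+(1/2+\eta^2)^2\delta\le\delta$. Assume that $|\hat q-q|\le\theta$.

\emph{The estimate.} For $y=(y_0,(y_i)_{i\in\cR})$, define
\[
A(y)=2\rho^{-1}B^{1/2}y_0-\sum_{i\in\cC}b_i^2z_i+\sum_{i\in\cR}y_i^2z_i .
\]
Then $\E Z-A(q)=\sum_{\rm inner}(a_i-b_i)^2z_i$, which has norm $O(\eta\theta)$ by~\eqref{eq:zeta}. Let
\[
K=\Bigl\{y:\ \rho^{-2}B+\sum_{i\in\cR}y_i^2z_iz_i^T\preceq\kappa^2I\Bigr\},
\]
a closed convex set. For a unit vector $w\in\R^k$, the triangle inequality and~\eqref{eq:zeta} give
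\[
\Bigl(\sum_{\rm inner}b_i^2(w\cdot z_i)^2+\sum_{i\in\cR}a_i^2(w\cdot z_i)^2\Bigr)^{1/2}\le\bigl(\E(w\cdot Z)^2\bigr)^{1/2}+6\eta .
\]
So by~\eqref{eq:round} we can fix $\kappa=1+O(\eta)$ in advance such that $q\in K$.

Put $\Gamma(y)=(\rho^{-1}B^{1/2}w,(y_i\,w\cdot z_i)_{i\in\cR})$. Then $|\Gamma(y)|\le\kappa$ on $K$, and
\[
w\cdot(A(y)-A(y'))=(\Gamma(y)+\Gamma(y'))\cdot(y-y').
\]
Thus $A$ is $2\kappa$-Lipschitz on $K$. Let $y$ be the point of $K$ nearest to $\hat q$, and output $m+A(y)$. (If an earlier failure leaves $K$ empty, output $m$.) Projection on a convex set is a contraction, so $|y-q|\le\theta$. The error is at most $2\kappa\theta+O(\eta\theta)$, as required. The initial draws cost at most $\eta L/\theta$ for small $\theta$, so the bound on calls holds too.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:ras}(b)]
Fix a small $\eta>0$. By~\eqref{eq:ko}, $O((1+c/\eta)L)=o(cL/\epsilon)$ calls give $m$ with $|m-\mu|\le\eta\mu$, except with probability $\delta/2$. If $m\le0$, output $0$. Otherwise apply Theorem~\ref{thm:mean} with $\sigma=cm/(1-\eta)$, error $\epsilon m/(1+\eta)$, and failure probability $\delta/2$. The ratio of the first two parameters does not depend on $m$, so the bound on calls holds on every run. Let $\eta\to0$.
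\end{proof}

\section{Lower bounds}\label{sec:lower}

\subsection{The leading constants}

Let $a\in\R^d$ be a nonnegative unit vector, and let $E\subseteq a^\perp$ have dimension $D$. Choose a real orthogonal matrix $U_0$ with $U_0\ket0=a$. For $h\in E$, put $U_h=\exp(ha^T-ah^T)U_0$. With the coordinate projections, this is a sampler, and
\[
U_h\ket0=a\cos|h|+\frac h{|h|}\sin|h|=a+h+O(|h|^2).
\]
The next lemma uses a prior of bounded bandwidth, an idea from~\cite{gdwb}.

\begin{lemma}\label{lem:lower}
Let $\gamma,T>0$. Suppose that an algorithm using $n$ calls to $U_h$ outputs $\hat h\in E$ with $\PP(|\hat h-h|>\gamma)\le\delta$ whenever $|h|\le T\gamma$. Then for $0<\delta'<1-\delta$,
\[
n\gamma\ge s_D(\delta+\delta')-s_D(\delta')/T .
\]
\end{lemma}

\begin{proof}
Defer all measurements, and let $\Phi(h)$ be the final state. Writing $U_h^{-1}$ for $U_h^*$ extends $\Phi$ to an entire function of $h$. For complex $h$, the self-adjoint part of $ha^T-ah^T$ has norm $|\im h|$. Hence $\|U_h^{\pm1}\|\le e^{|\im h|}$ and $\|\Phi(h)\|\le e^{n|\im h|}$.

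Put $m=s_D(\delta')/(T\gamma)$. There is a unit vector $g\in L^2(E)$ whose transform is supported in the ball of radius $m$ and which has $\int_{|h|>T\gamma}|g|^2\le\delta'$. Under the prior density $|g|^2$, the algorithm succeeds with probability at least $1-\delta-\delta'$.

Fix $\gamma'>\gamma$ and round the output to a grid, moving it by at most $\gamma'-\gamma$. Choose an orthonormal basis in which the $j$th vector produces a definite rounded output $y_j$. By the Paley--Wiener--Schwartz theorem, the transform of each coordinate $g\Phi_j$ is supported in the ball of radius $n+m$. Translating and scaling in the definition of $\lambda_D$ gives
\[
1-\delta-\delta'\le\sum_j\int_{|h-y_j|\le\gamma'}|g\Phi_j|^2\le\lambda_D\bigl((n+m)\gamma'\bigr)\sum_j\int|g\Phi_j|^2 .
\]
The last sum is $1$. Let $\gamma'\downarrow\gamma$.
\end{proof}

In each application below, fix $T>1$ and a small $\eta>0$, and take the limit in the theorem. Then let $T\to\infty$ and $\eta\to0$.

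\emph{Theorem~\ref{thm:interior}.} Take $a=d^{-1/2}(1,\ldots,1)$, $E=a^\perp$, and $\gamma=(1+\eta)\theta$. For small $\theta$, every $U_h$ with $|h|\le T\gamma$ has positive amplitudes and satisfies the promise. The projection of a successful $\hat a$ on $E$ is within $\theta+O(|h|^2)\le\gamma$ of $h$. Lemma~\ref{lem:lower} gives $\liminf n\theta\ge s_{d-1}(\delta+\delta')$. Let $\delta'\to0$.

\emph{Theorem~\ref{thm:main}.} Make the same argument on the first two outcomes, with $D=1$ and $\delta'=\delta$. How small $\theta$ must be depends only on $T$ and $\eta$. By~\eqref{eq:fuchs}, uniformly in $d$,
\begin{equation}\label{eq:coin}
n^*\ge(1-o(1))L/(2\theta)\qquad(\theta,\delta\to0).
\end{equation}

\emph{Theorem~\ref{thm:mean}.} Label those two outcomes by $\pm\sigma$ times the first coordinate vector. The covariance bound always holds. With a suitable orientation of $E$, the first coordinate of the mean is $\sigma\sin2h$. So $\hat h=\hat\mu_1/(2\sigma)$ satisfies Lemma~\ref{lem:lower} with $\gamma=(1+\eta)\epsilon/(2\sigma)$. Take $\delta'=\delta$ and use~\eqref{eq:fuchs}.

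\emph{Theorem~\ref{thm:ras}(b).} Let $X$ take the two positive values $(1\pm c/\sqrt{1+c^2})^{-1}$. A distribution on these points with mean $\mu$ has variance
\[
\sigma^2(\mu)=c^2\mu^2-(1+c^2)(\mu-1)^2\le c^2\mu^2 .
\]
Choose $a$ so that $\mu=1$. While the variance is positive, $d\mu/dh=2\sigma(\mu)$ for a suitable orientation. As $\epsilon/\min(1,c)\to0$, we have $\sigma(\mu)/c\to1$ uniformly on $|\mu-1|\le2T\epsilon$. With $\gamma=(1+\eta)\epsilon/(2c)$, it follows that $\mu(h)=1+2ch+o(\epsilon)$ uniformly on $|h|\le T\gamma$. So $\hat h=(\hat\mu-1)/(2c)$ satisfies Lemma~\ref{lem:lower}. Again take $\delta'=\delta$ and use~\eqref{eq:fuchs}.

\subsection{The number of outcomes}

The last bound is a dimension count in the style of the polynomial method~\cite{bbcmw}.

\begin{lemma}\label{lem:dim}
If $d\ge2$, $\theta\le1/50$, and $\delta\le1/3$, then $n^*=\Omega(d/\theta)$.
\end{lemma}

\begin{proof}
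Let $\ket0$ be orthogonal to $\ket1,\ldots,\ket d$, and use the samplers $U=I-(\ket0-a)(\ket0-a)^T$. After $n$ calls, the probability of any event is a polynomial in $a$ of degree at most $4n$. On the unit sphere these polynomials span a space of dimension at most
\[
2\binom{4n+d-1}{d-1}\le\Bigl[2e\Bigl(1+\frac{4n}{d-1}\Bigr)\Bigr]^{d-1}.
\]
Comparing volumes in the first $d-1$ coordinates gives at least $(4\theta)^{-(d-1)}$ nonnegative unit vectors $a^{(j)}$ at mutual distances greater than $2\theta$. The matrix with entries $\PP_{a^{(j)}}(|\hat a-a^{(l)}|\le\theta)$ has diagonal entries at least $2/3$ and row sums at most $1$, so it is invertible. The polynomials that give its columns are therefore linearly independent. Hence $1+4n/(d-1)\ge1/(8e\theta)$.
\end{proof}

When $\theta$ and $\delta$ are below absolute constants, \eqref{eq:coin} gives $n^*=\Omega(L/\theta)$. For larger $\delta\le1/3$, that bound follows from Lemma~\ref{lem:dim}. So $n^*=\Omega((d+L)/\theta)$, which completes the proof of Theorem~\ref{thm:main}.

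\section{Conclusion}

At high accuracy and confidence, a single quantum run learns a distribution on $o(\ln(1/\delta))$ outcomes for the price of learning one coin. The same method gives the optimal leading constant for heavy tailed means in fixed dimension, and for an $(\epsilon,\delta)$-ras. The bounds on calls hold on every run.

Three questions remain. We have not found the leading constant when rare outcomes are allowed and $d$ is comparable to or larger than $\ln(1/\delta)$. If $U$ and $U^*$ must be requested separately, our upper and lower constants differ by a factor of two. Finally, we have counted only calls. The stacks hold many copies of the sampler's workspace, and we have not tried to economize on memory or gates.

\end{document}
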